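\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xs}{x^\ast}

\title{\bf Optimal Compressive Measurements for\\ Manifold-Based Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central goal of Compressive Sensing (CS) is to recover a signal, from a few random linear measurements, almost as accurately as a concise model can approximate it. For manifold models, existing guarantees use on the order of $\eps^{-2}$ measurements to come within a factor $1+\eps$ of this benchmark. In this paper, we determine how many measurements are really required, over all randomized measurement matrices and all decoders, for every closed model set and every $\eps\in[0,1]$. The answer is a formula in terms of the smallest ellipsoids that nearly contain the unit secants of the model. It is tight up to absolute constants at failure probability $e^{-D}$, where $D$ is the doubling dimension of the model, and up to a factor $O(D)$ at constant failure probability. Colored Gaussian measurements attain it. For smooth $K$-dimensional manifolds of given volume and condition number, the formula reveals a transition at $K=2$. The worst-case number of measurements is of order $\eps^{-(K-2)/(K+2)}$ for $K\ge3$ and of order $\sqrt{\log(1/\eps)}$ for surfaces. For curves it is bounded: a number of measurements independent of the ambient dimension gives instance optimality with constant exactly one. We also show that measurements that are blind to the orientation of the model cost $\Theta(\min\{D/\eps,\sqrt{DN}\})$ for every model in $\real^N$.
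\end{abstract}

\noindent{\bf Keywords.} Manifolds, Compressive Sensing, instance optimality, measurement design, secants, doubling dimension, lower bounds.

\medskip
\noindent{\bf AMS Subject Classification.} 41A46, 53A07, 62K05, 68P30, 94A12.

\section{Introduction}

\subsection{Concise models and model mismatch}

Many high-dimensional signals are governed by a few degrees of freedom, such as the arrival time of a pulse or the pose of an object in front of a camera. A model for such signals is a set $\mf\subset\real^N$, often a union of subspaces or a low-dimensional manifold. A real signal $x$ seldom belongs to the model exactly. With full access to $x$, the best description the model offers is a nearest point $\xs\in\mf$, and the mismatch $\norm{x-\xs}$ is the natural benchmark for any acquisition system built on $\mf$.

\subsection{Compressive measurements}

In Compressive Sensing (CS) one records only $y=\Phi x$, where $\Phi$ is a random $M\times N$ matrix with $M\ll N$. Baraniuk and Wakin~\cite{BW} showed that such a matrix embeds a smooth manifold stably. Wakin~\cite{Wakin} then asked how well a signal near the manifold can be recovered from $y$. He showed that guarantees holding for all $x$ at once are weak, but that for each fixed $x$, most matrices permit an error of roughly $(1+\eps)\norm{x-\xs}$. The number of measurements in this probabilistic {\em instance-optimal} bound, and in its successors, grows at least as $\eps^{-2}$.

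\subsection{The cost of near-optimal recovery}

The parameter $\eps$ measures what is lost by sensing compressively. Three questions about it arise.
\begin{itemize}
\item[Q1.] {\em Measurement complexity:} For a given model and a given $\eps$, how many measurements are necessary and sufficient?
\item[Q2.] {\em Design:} Which distribution of $\Phi$ is best, and how much is gained by tailoring it to the model?
\item[Q3.] {\em Constant one:} Must anything be lost, or can we take $\eps=0$ with $M\ll N$?
\end{itemize}

\subsection{Answers from the geometry of secants}

We answer these questions for an arbitrary closed set $\mf$, with no smoothness assumption. Consider the ellipsoids that contain all unit secants of $\mf$ up to an error $\delta$, and let $w(\delta)^2$ be the least possible sum of their squared semi-axes. We show that the number of measurements needed at failure probability $e^{-q}$ is governed by
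\begin{equation}
\Lambda(\mf,\eps,q)=q+\min_{\delta\ge0}\Big\{\sqrt q\;w(\delta)+\frac{q\,\delta^2}{\eps}\Big\}.
\label{eq:Lambda}
\end{equation}
When $\eps=0$, we require $\delta=0$ and drop the last term. The upper bound uses Gaussian measurement vectors whose covariance is read off from the optimal ellipsoid. The lower bound runs in the opposite direction: it extracts an ellipsoid from any random matrix that works. Corollary~\ref{cor:main} states the precise result, which answers Q1 and Q2.

The answer to Q3 is that nothing need be lost. For every model of doubling dimension $D$, about $\sqrt{DN}$ measurements give $\norm{x-\xh}\le\norm{x-\xs}$ with high probability. For a smooth closed curve of length $V$ and condition number $1/\tau$, about $\sqrt{(V/\tau)\log(V/\tau)}$ measurements suffice, however large $N$ may be. More generally, we find the worst case of (\ref{eq:Lambda}) over smooth manifolds of each dimension; see Table~\ref{tab:rates}.

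\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & $\eps\to0$, $N$ unrestricted & $\eps=0$, $N\to\infty$\\ \hline
Earlier bounds~\cite{Wakin,EW,IN} & $O(\eps^{-2}\log(1/\eps))$ at best & none\\
Best universal measurements & $\Theta(1/\eps)$ & $\Theta(\sqrt N)$\\
Best measurements, $K\ge3$ & $\Theta(\eps^{-(K-2)/(K+2)})$ & $\Theta(N^{1/2-1/K})$\\
Best measurements, $K=2$ & $\Theta(\sqrt{\log(1/\eps)})$ & $\Theta(\sqrt{\log N})$\\
Best measurements, $K=1$ & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\caption{\small\sl Worst-case number of measurements for $(1+\eps)$-optimal recovery near a smooth $K$-dimensional manifold. The dimension $K$, a sufficiently large bound on $V/\tau^K$, and the failure probability are held fixed. The last four rows are proved in this paper.}
\label{tab:rates}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:cs} recalls what is known for sparse models. Section~\ref{sec:models} does the same for manifolds and defines our problem. Section~\ref{sec:general} presents the upper and lower bounds for arbitrary models, and Section~\ref{sec:smooth} evaluates them for manifolds. Section~\ref{sec:concl} lists what remains open. Proofs of the theorems appear in the appendices.

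Throughout, $\norm{\cdot}$ is the $\ell_2$ norm or the corresponding operator norm, $B(a,r)$ is a closed ball, $\preceq$ is the positive semidefinite order, and $\norm{u}_W^2=\ip{u}{Wu}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. A subscript $K$ allows dependence on $K$.

\section{Sparsity-Based Compressive Sensing}
\label{sec:cs}

Suppose $\mf$ is the set of $K$-sparse vectors. Cohen, Dahmen, and DeVore~\cite{CDD} proved that a bound $\norm{x-\xh}\le C\norm{x-\xs}$ cannot hold for all $x$ simultaneously unless $M$ is proportional to $N$. Bourrier et al.~\cite{Bourrier} extended this obstruction to many other models. If the bound need only hold with high probability for each $x$, then $O(K\log(N/K))$ measurements are enough~\cite{CDD}. The dependence on $\eps$ is also known, provided that $\eps$ is not too small.

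\begin{thm}{\em\cite{GLPS,PW}}
For the $K$-sparse model, $O(\eps^{-1}K\log(N/K))$ randomized measurements give $\norm{x-\xh}\le(1+\eps)\norm{x-\xs}$ with constant probability. If $\eps>\sqrt{K\log(N)/N}$, then this order is necessary.
\label{thm:PW}
\end{thm}

The estimate $\xh$ in this theorem need not be $K$-sparse. Price and Woodruff~\cite{PW} show that insisting on a $K$-sparse output raises the cost to $\Omega(K/\eps^2)$. An unconstrained decoder does better because it can offset its errors by recovering some of the signal energy outside the model. We allow unconstrained estimates as well, and we use the same principle.

\section{Compressive Measurements of Manifold-Modeled Signals}
\label{sec:models}

\subsection{Manifold models and general models}

By a {\em model} we mean a closed set $\mf\subset\real^N$ with at least two points. We write $P_\mf(x)$ for a nearest point of $\mf$ to $x$, with ties broken by any measurable rule, and $\xs=P_\mf(x)$.

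\begin{definition}
The {\em doubling dimension} $D$ of $\mf$ is the least number such that, for every $s\in\mf$ and $r>0$, the set $\mf\cap B(s,r)$ can be covered by at most $2^D$ balls of radius $r/2$ centered in $\mf$.
\end{definition}

Always $1\le D\le CN$. For $K$-sparse vectors, $D\asymp K\log(eN/K)$.

By a {\em smooth manifold} we mean a compact, connected, smooth submanifold of $\real^N$ without boundary. We denote its dimension by $K$, its volume by $V$, and its condition number by $1/\tau$. Here $\tau$ is the reach~\cite{Federer,NSW}: the largest number such that every point at distance less than $\tau$ from $\mf$ has a unique nearest point on $\mf$.

\subsection{Existing recovery bounds}

Previous work studies the decoder
\begin{equation}
\arg\min_{s\in\mf}\norm{y-\Phi s}
\label{eq:LS}
\end{equation}
with a rotation-invariant $\Phi$. For a smooth manifold and $y=\Phi x+\eta$, Wakin~\cite{Wakin} bounds its error by
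$$
(1+0.25\eps)\norm{x-\xs}+(2+0.32\eps)\norm{\eta}+\frac{\eps^2\tau}{936N},
$$
using $K\eps^{-2}$ measurements up to logarithmic factors. Eftekhari and Wakin~\cite{EW} removed the dependence of this count on $N$. Iwen and Maggioni~\cite{IM} gave an efficient algorithm with a constant approximation factor and an additive error. For general sets, the nearest-neighbor embeddings of Indyk and Naor~\cite{IN} give the factor $1+\eps$ with $O(D\eps^{-2}\log(2/\eps))$ measurements. The decoder (\ref{eq:LS}) returns a point of $\mf$, which we will not require.

\subsection{The signal recovery problem}

\begin{definition}
Let $0\le\eps\le1$ and $q\ge1$. A random $M\times N$ matrix $\Phi$ is {\em $(\eps,q)$-instance optimal} for $\mf$ if there is a (possibly randomized) decoder $(\Phi,\Phi x)\mapsto\xh\in\real^N$ such that, for every fixed $x\in\real^N$,
\begin{equation}
\norm{x-\xh}^2\le(1+\eps)\norm{x-\xs}^2
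\label{eq:goal}
\end{equation}
with probability at least $1-e^{-q}$. The least $M$ for which such a random matrix exists is denoted $M^\ast(\mf,\eps,q)$.
\end{definition}

The distribution of $\Phi$ is arbitrary. It may depend on $\mf$, but not on $x$. Using squares in (\ref{eq:goal}) changes $\eps$ only by a constant factor.

\subsection{Secant ellipsoids}

\begin{definition}
Let $U(\mf)=\{(s-s')/\norm{s-s'}: s,s'\in\mf,\ s\ne s'\}$ be the set of unit secants. A pair $(A,\delta)$, with $A\succeq0$ and $\delta\ge0$, {\em encloses} $\mf$ if
\begin{equation}
vv^T\preceq A+\delta^2I\qquad\text{for all } v\in U(\mf).
\label{eq:enclose}
\end{equation}
We let $w(\delta)^2$ be the minimum of $\tr A$ over all $A$ such that $(A,\delta)$ encloses $\mf$.
\end{definition}

Condition (\ref{eq:enclose}) says that the secants lie in the ellipsoid $(A+\delta^2I)^{1/2}B(0,1)$. Thus $w(\delta)^2$ is the value of a semidefinite program with one constraint per secant. This completes the definition of $\Lambda$ in (\ref{eq:Lambda}).

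Related programs have appeared elsewhere. The NuMax method~\cite{NuMax} minimizes a trace, subject to different constraints on the secants, to design deterministic near-isometric embeddings. The smallest enclosing ellipsoid in the sense of $w(0)$ determines the best Gaussian noise for unbiased private mean estimation~\cite{NT}. We are not aware of an earlier link to probabilistic instance optimality.

The following test gives lower bounds on $w$. Let $(u,v)$ be a random pair such that $v$ lies in the closure of $U(\mf)$ and $\E uu^T\preceq I$. Applying (\ref{eq:enclose}) to $u$ and averaging yields
\begin{equation}
\E\ip{u}{v}^2\le w(\delta)^2+\delta^2\,\E\norm{u}^2 .
\label{eq:test}
\end{equation}

\section{Matching instance-optimal bounds for arbitrary models}
\label{sec:general}

\subsection{An upper bound}
\label{sec:upper}

Let $(A,\delta)$ enclose $\mf$, with $\delta=0$ if $\eps=0$, and put
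$$
\lambda=q+\sqrt{q\tr A}+q\delta^2/\eps,
$$
where $0/0=0$. The best pair gives $\lambda=\Lambda(\mf,\eps,q)$. Obtain $\Sigma$ from $(q/\lambda)A$ by replacing each eigenvalue larger than $1$ with $1$, and let $W=\Sigma+\eps I$.

Let $m=\lceil C_0\lambda\rceil$ for a large absolute constant $C_0$. Draw independent $m\times N$ matrices $G_1,G_2,G_3$ with i.i.d.\ $\mathcal N(0,1/m)$ entries. The matrix $\Phi$ consists of the three blocks
$$
\Phi_1=G_1W^{1/2},\qquad \Phi_2=G_2W^{1/2},\qquad \Phi_3=G_3\Sigma^{1/2}.
$$
It is normalized so that $\E\norm{\Phi u}^2\le5\norm{u}^2$. Given $y_i=\Phi_ix+\eta_i$, and writing $W^\dagger$ for the pseudoinverse, we decode in four steps:
\begin{align}
s_0&=\arg\min_{s\in\mf}\norm{y_1-\Phi_1s}, \label{eq:d1}\\
z&=s_0+W^\dagger\Phi_2^T(y_2-\Phi_2s_0), \label{eq:d2}\\
s_1&=P_\mf(z),\qquad s_2=P_\mf\big(z+\tfrac12(z-s_1)\big),\qquad p=\tfrac23s_1+\tfrac13s_2, \label{eq:d3}\\
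\xh&=p+\tfrac19\Phi_3^T(y_3-\Phi_3p). \label{eq:d4}
\end{align}

\begin{thm}
Let $\mf$ be a model with doubling dimension $D$, let $0\le\eps\le1$, and let $q\ge D$. Fix $x\in\real^N$ and $\eta=(\eta_1,\eta_2,\eta_3)\in\real^{3m}$. With probability at least $1-e^{-q}$, the minimum in (\ref{eq:d1}) is attained and
$$
\norm{x-\xh}^2\le(1+\eps)\norm{x-\xs}^2+\norm{\eta}^2 .
$$
\label{thm:upper}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:upper}.

\medskip
Step (\ref{eq:d1}) is the classical decoder (\ref{eq:LS}). Because the measurements are colored, it seeks a nearest point in the wrong norm, and step (\ref{eq:d2}) removes this bias along all secant directions. Step (\ref{eq:d3}) hedges between distant parts of $\mf$ that are almost equally close to $x$. It is a variant of the two-point aggregation rules of Audibert~\cite{Audibert} and of Dai, Rigollet, and Zhang~\cite{DRZ}.

Without noise, these three steps lose only a small multiple of
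$$
\norm{x-\xs}_W^2=\norm{x-\xs}_\Sigma^2+\eps\norm{x-\xs}^2
$$
in squared error. Step (\ref{eq:d4}) wins back a fixed multiple of the first term. In other words, the part of the mismatch that disturbs the colored measurements is also the part that they can partly recover. This is why $\eps=0$ is possible.

\subsection{A lower bound}

No other distribution or decoder does substantially better.

\begin{thm}
Let $\Phi$ be any random $M\times N$ matrix and let $0\le\eps\le1$. There is a matrix $\Sigma\succeq0$ with $\tr\Sigma\le2M$, depending only on $\eps$ and the distribution of $\Phi$, with the following property. Whenever $\Phi$ is $(\eps,q)$-instance optimal for a model $\mf$,
\begin{equation}
q\,vv^T\preceq C(M+q)(\Sigma+\eps I)\qquad\text{for all } v\in U(\mf).
\label{eq:lower}
\end{equation}
Moreover, $\Lambda(\mf,\eps,q)\le C(M+q)$ and $D\le CM$.
\label{thm:lower}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:lower}.

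\medskip
The lower bound of Price and Woodruff~\cite{PW} hides a sparse vector in white Gaussian noise. For a general model, white noise is too weak, because the measurements can concentrate on the few directions that matter. We instead choose the covariance of the noise by maximizing a log-determinant that depends on the distribution of $\Phi$, in the spirit of $D$-optimal design~\cite{KW}. The optimality condition of that problem produces $\Sigma$.

Combining the two theorems gives our main result.

\begin{cor}
For every model $\mf$ with doubling dimension $D$ and every $0\le\eps\le1$,
$$
M^\ast(\mf,\eps,D)\asymp\Lambda(\mf,\eps,D).
$$
For all $q\ge D$ we have $M^\ast(\mf,\eps,q)+q\asymp\Lambda(\mf,\eps,q)$. For $1\le q\le D$ we have
$$
c\,\Lambda(\mf,\eps,q)\le M^\ast(\mf,\eps,q)\le C\,\frac Dq\,\Lambda(\mf,\eps,q).
$$
\label{cor:main}
\end{cor}

\noindent{\bf Proof:} For $q\ge D$, the two theorems give $M^\ast\le C\Lambda$ and $\Lambda\le C(M^\ast+q)$, and $q\le\Lambda$ by definition. For $q\le D$, use in addition that $q\le D\le CM^\ast$ and that $\Lambda(\mf,\eps,D)\le(D/q)\Lambda(\mf,\eps,q)$. \qed

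\medskip
Even at constant failure probability, then, the formula gives the exact order of growth in $1/\eps$ and $N$ for any family of models with bounded doubling dimension.

Notice also that $\Sigma$ in Theorem~\ref{thm:lower} does not depend on the model. For given $\eps$ and $q$, any random matrix with $M$ rows can therefore be replaced by one colored Gaussian matrix with $O(M+q)$ rows, which serves all models with $D\le q$ that the original matrix served.

\subsection{Universal measurements and symmetric models}

A sensor must sometimes be built before the orientation of the model is known. In that case only the doubling dimension matters, and our bounds match at constant failure probability too.

\begin{thm}
Let $\mf$ be a model with doubling dimension $D$, let $0\le\eps\le1$, and let $1\le q\le D$. Let $\mathcal G$ be a compact group of orthogonal $N\times N$ matrices with no invariant subspace other than $\{0\}$ and $\real^N$. The least $M$ for which one random $M\times N$ matrix is $(\eps,q)$-instance optimal for each of the models $Q\mf$, $Q\in\mathcal G$, satisfies
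$$
M\asymp\min\big\{D/\eps,\ \sqrt{DN}\big\}.
$$
\label{thm:universal}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:universal}.

\medskip
Taking $\mathcal G$ to be the full orthogonal group gives the cost of universal measurements, and white Gaussian blocks attain it. If $\mf$ is itself invariant under such a group, the theorem determines $M^\ast$. For example, the $K$-sparse model is invariant under signed permutations, so its measurement complexity is
$$
\Theta\Big(\min\big\{\eps^{-1}K\log(eN/K),\ \sqrt{NK\log(eN/K)}\big\}\Big)
$$
for all $\eps\in[0,1]$. This settles the range of $\eps$ excluded in Theorem~\ref{thm:PW}, and it shows that a restriction of that kind is necessary.

\section{Sharp bounds for manifold models}
\label{sec:smooth}

\subsection{Smooth manifolds}

For $R\ge1$, define
$$
b_1(R)=1,\qquad b_2(R)=\sqrt{\log(eR)},\qquad b_K(R)=R^{K/2-1}\quad(K\ge3).
$$

\begin{thm}
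For each $K\ge1$ there is a number $n_K$ such that the following holds. Let $N\ge n\ge n_K$, $q\ge1$, and $0\le\eps\le\min\{1,\sqrt{q/n}\}$. Put
$$
R=\min\bigg\{\Big(\frac{\sqrt{q/n}}{\eps}\Big)^{2/(K+2)},\ \Big(\frac Nn\Big)^{1/K}\bigg\},
$$
where the first entry is infinite if $\eps=0$. Let $\mf$ range over the smooth $K$-dimensional manifolds in $\real^N$ with $V/\tau^K\le n$. Then each $\mf$ has $D\le C_K\log n$, and
\begin{equation}
\sup_\mf\Lambda(\mf,\eps,q)\asymp_K q+\sqrt{qn}\;b_K(R).
\label{eq:smooth}
\end{equation}
If $q\ge\log n$, then $\sup_\mf M^\ast(\mf,\eps,q)+q$ has the same order.
\label{thm:smooth}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:smooth}.

\medskip
Fixing $n$ and $q$ and applying Corollary~\ref{cor:main} gives the last three rows of Table~\ref{tab:rates}. Taking $K=1$, $\eps=0$, and $q=\log n$ shows that, for every curve in this class, $O(\sqrt{n\log n})$ measurements give
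$$
\norm{x-\xh}\le\norm{x-\xs}
$$
with probability at least $1-1/n$. The curve may span all of $\real^N$, and $x$ may be arbitrarily far from it.

The critical dimension comes from harmonic analysis. A bound on the condition number makes the tangent spaces Lipschitz functions of position, and $w(0)$ is controlled by the sum of the norms of their Fourier coefficients. As in Bernstein's theorem on absolutely convergent Fourier series~\cite{Katznelson}, one derivative controls that sum precisely when $1>K/2$.

\subsection{Articulated signals}

For a specific model, the optimal measurements can often be written down. Consider the circular shifts of a pulse. In the Fourier domain they take the form $x_\theta=(a_ke^{ik\theta})_{k=1}^{N/2}\in\mathbb C^{N/2}\cong\real^N$ with $a_k\ge0$. Suppose that $\norm{x_\theta-x_{\theta'}}$ is at least $\alpha$ times the distance between $\theta$ and $\theta'$ on the circle. Then
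\begin{equation}
\frac{\sum_kka_k}{(\sum_kk^2a_k^2)^{1/2}}\le w(0)\le\frac{\sqrt2}{\alpha}\sum_kka_k .
\label{eq:pulse}
\end{equation}
For the upper bound, every unit secant has $|v_k|\le ka_k/\alpha$, so the Cauchy--Schwarz inequality gives $\ip uv^2\le\alpha^{-2}(\sum_k ka_k)\sum_k ka_k|u_k|^2$. For the lower bound, apply (\ref{eq:test}) to the unit tangent at a uniformly random $\theta$ and to $u=(ie^{ik\theta})_k$.

When $\alpha$ is comparable to the speed of the curve, the two sides of (\ref{eq:pulse}) agree up to a constant. The measurement vectors of Section~\ref{sec:upper} are then stationary Gaussian noise. Before clipping, their {\em power} spectrum is proportional to the {\em amplitude} spectrum $ka_k$ of the derivative of the pulse.

A moving edge behaves quite differently. Let $x_t(j)=\min\{1,\max\{0,t-j+1\}\}$ for $t\in[0,N]$ and $j=1,\dots,N$. This is a sampled version of the non-differentiable manifolds discussed in~\cite{Wakin}. Since $\norm{x_t-x_{t'}}\asymp\min\{|t-t'|,|t-t'|^{1/2}\}$, we have $D\le C$. Every coordinate vector is a secant, so $w(\delta)^2\ge N(1-\delta^2)$. Hence
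$$
M^\ast(\mf,\eps,1)\asymp\min\{1/\eps,\sqrt N\}.
$$
For fixed $\eps>0$ the cost does not grow with the resolution. However, no smoothing or multiscale design improves on white measurements by more than a constant factor.

\section{Conclusions and future work}
\label{sec:concl}

We have shown that the cost of $(1+\eps)$-optimal recovery is determined by the ellipsoids enclosing the secants of the model, and that colored Gaussian measurements attain this cost. For smooth manifolds it grows more slowly than $1/\eps$ in every dimension, and for curves it does not grow at all.

Several questions remain. First, at constant failure probability our bounds for an asymmetric model can differ by a factor of order $D$, and we do not know an exact formula in that regime. Second, our decoder solves (\ref{eq:LS}) once and computes two nearest points, so its efficiency depends on the model, as does that of the program (\ref{eq:enclose}). Finally, we have not determined the optimal measurements for parameter estimation, where the output must lie on $\mf$, or for sensors that adapt to earlier measurements.

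\appendix

\section{Gaussian estimates}
\label{app:gauss}

Let $g$ be a standard Gaussian vector, and let $G$ be an $m\times N$ matrix with i.i.d.\ $\mathcal N(0,1/m)$ entries. We use three standard facts~\cite{Gordon,Vershynin}.
\begin{itemize}
\item[(G1)] (Dudley's inequality and concentration.) Let $T$ have doubling dimension at most $D$, where $D\ge1$, and let $a\in T$. Suppose a matrix $L$ satisfies $\norm{L(t-t')}\le\kappa\norm{t-t'}$ for $t,t'\in T$. Then $\sup_{t\in T\cap B(a,r)}|\ip g{L(t-a)}|$ has mean at most $C\kappa r\sqrt D$, and it exceeds $C\kappa r(\sqrt D+\nu)$ with probability at most $e^{-\nu^2}$.
\item[(G2)] (The Chevet--Gordon inequality and concentration.) If $T\subset B(0,r)$, then with probability at least $1-e^{-m\nu^2/2}$,
$$
\sup_{t\in T}\norm{Gt}\le(1+\nu)r+m^{-1/2}\,\E\sup_{t\in T}|\ip gt| .
$$
\item[(G3)] (The lower tail of $\chi^2$.) For $t\neq0$, $\Pr\{\norm{Gt}\le\nu\norm t\}\le(\sqrt e\,\nu)^m$.
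\end{itemize}

The next lemma follows the annulus argument of Indyk and Naor~\cite{IN}. We prove it because we need an exponentially small failure probability.

\begin{lemma}
There is an absolute constant $C_1$ with the following property. Let $T\subset\real^N$ have doubling dimension at most $m/4$, where $m\ge4$. Fix $t_0\in T$ and $d\ge0$. With probability at least $1-e^{-m}$, every $t\in T$ with $\norm{t-t_0}>C_1d$ satisfies $\norm{G(t-t_0)}>6d$.
\label{lem:far}
\end{lemma}

\noindent{\bf Proof:} Suppose first that $d>0$. For $j\ge1$, let $T_j=\{t\in T:2^jd<\norm{t-t_0}\le2^{j+1}d\}$. Cover $T_j$ by at most $2^{(j+1)m/4}\le2^{jm/2}$ balls $B(a,d)$ that are centered in $T$ and meet $T_j$. Each center satisfies $\norm{a-t_0}\ge2^{j-1}d$.

For one such ball, (G1) and (G2) give $\sup_{t\in T\cap B(a,d)}\norm{G(t-a)}\le(C+j)d$, except with probability $e^{-mj^2/2}$. By (G3), $\norm{G(a-t_0)}>(C+j+6)d$, except with probability $(4(C+j+6)2^{-j})^m$. If both bounds hold, then $\norm{G(t-t_0)}>6d$ throughout $T\cap B(a,d)$. The total failure probability over all $j\ge j_0$ is at most
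$$
\Big(\sum_{j\ge j_0}\big[2^{j/2}e^{-j^2/2}+4(C+j+6)2^{-j/2}\big]\Big)^m .
$$
This is at most $e^{-m}$ for a large absolute $j_0$. Take $C_1=2^{j_0}$.

By the reverse Fatou lemma, with probability at least $1-e^{-m}$ the conclusion holds for infinitely many of the values $d=1,\frac12,\frac13,\dots$. This implies the conclusion for $d=0$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\paragraph{Properties of the design.} We have $\Sigma\preceq I$ and $\tr\Sigma\le(q/\lambda)\tr A\le\lambda$. Let $W_0=(q/\lambda)A+\eps I$. Since $\eps\ge q\delta^2/\lambda$, condition (\ref{eq:enclose}) gives $W_0\succeq(q/\lambda)vv^T$ for every $v\in U(\mf)$. Thus $v$ lies in the range of $W_0$, which is also the range of $W$, and $\ip v{W_0^\dagger v}\le\lambda/q$. Comparing eigenvalues shows that $W^\dagger\preceq W_0^\dagger+I$.

Put $\kappa^2=2\lambda/q\ge2$. Every difference $h$ of two points of $\mf$ then satisfies
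\begin{equation}
\norm{(W^\dagger)^{1/2}h}\le\kappa\norm h,\qquad \kappa^{-1}\norm h\le\norm h_W\le\sqrt2\norm h .
\label{eq:bilip}
\end{equation}
The lower bound on $\norm h_W$ follows from $\norm h^2\le\norm h_W\norm{(W^\dagger)^{1/2}h}$. Consequently $W^{1/2}\mf$ is closed, and its doubling dimension is at most
$$
D\lceil\log_2(2\sqrt2\,\kappa)\rceil\le2q\kappa^2=4\lambda\le m/4 .
$$
In the rest of the proof, $d=\norm{x-\xs}_W+\norm\eta$.

\paragraph{The first step.} By (G2), $\norm{y_1-\Phi_1\xs}\le3d$ except with probability $e^{-m/2}$. Apply Lemma~\ref{lem:far} to $T=W^{1/2}\mf$ and $t_0=W^{1/2}\xs$. On the two resulting events, every $s\in\mf$ with $\norm{s-\xs}_W>C_1d$ has $\norm{y_1-\Phi_1s}>3d$. The remaining points form a compact set containing $\xs$. Hence $s_0$ exists, and
\begin{equation}
\norm{x-s_0}_W+\norm\eta\le(C_1+1)d .
\label{eq:stage1}
\end{equation}

\paragraph{The second step.} Condition on $G_1$ and assume (\ref{eq:stage1}). Let $\gamma=10^{-3}$. We claim that, except with probability $e^{-q}/2$,
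\begin{equation}
|\ip{z-x}{s-\xs}|\le\gamma\big(d^2+\norm{s-\xs}^2\big)\qquad\text{for all } s\in\mf .
\label{eq:stage2}
\end{equation}
Put $u=W^{1/2}(x-s_0)$, $\zeta=G_2u+\eta_2$, and $\xi=G_2^T\zeta-u$. Because $s-\xs$ is in the range of $W$,
$$
\ip{z-x}{s-\xs}=\ip{\xi}{(W^\dagger)^{1/2}(s-\xs)} .
$$
If $d=0$, then $\xi=0$ and the claim holds, so assume $d>0$.

Write $u=\norm u f$ with $\norm f=1$. The vector $G_2f$ determines $\zeta$ and is independent of $G_2(I-ff^T)$. Given $G_2f$, the vector $\xi$ is therefore distributed as
$$
\alpha f+m^{-1/2}\norm\zeta\,(I-ff^T)g,\qquad\text{where}\quad \alpha=\norm u\big(\norm{G_2f}^2-1\big)+\ip{G_2f}{\eta_2}.
$$
Since $m\ge q$, Gaussian and $\chi^2$ tail bounds together with (\ref{eq:stage1}) give $|\alpha|\le Cd\sqrt{q/m}$ and $\norm\zeta\le Cd$, except with probability $e^{-q}/4$.

For each integer $j\ge0$, apply (G1) to $\mf\cap B(\xs,2^jd)$ with $L=(I-ff^T)(W^\dagger)^{1/2}$ and $\nu^2=q+j+2$. The failure probabilities sum to less than $e^{-q}/4$. Using (\ref{eq:bilip}) and $D\le q$, we obtain, for all $j$ and all $s\in\mf\cap B(\xs,2^jd)$,
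$$
|\ip{z-x}{s-\xs}|\le C\kappa\sqrt{\frac{q+j+2}{m}}\;2^jd^2\le C\sqrt{\frac\lambda m}\;4^jd^2 .
$$
For a given $s$, the least admissible $j$ has $4^jd^2\le d^2+4\norm{s-\xs}^2$. This proves (\ref{eq:stage2}) when $C_0$ is large enough.

\paragraph{The third step.} Let $\Delta^2=\norm{s_1-\xs}^2+\norm{s_2-s_1}^2$. Each of $s_1$, $s_2$, and $p$ is within $\sqrt2\,\Delta$ of $\xs$. Completing the square shows that $s_2$ minimizes $\norm{z-s}^2-\frac13\norm{s-s_1}^2$ over $s\in\mf$. Hence
$$
\norm{z-s_2}^2\le\norm{z-\xs}^2-\tfrac13\norm{s_1-\xs}^2+\tfrac13\norm{s_2-s_1}^2 .
$$
Since also $\norm{z-s_1}\le\norm{z-\xs}$, we get
$$
\norm{z-p}^2=\tfrac23\norm{z-s_1}^2+\tfrac13\norm{z-s_2}^2-\tfrac29\norm{s_2-s_1}^2\le\norm{z-\xs}^2-\tfrac19\Delta^2 .
$$
Applying (\ref{eq:stage2}) to $s_1$ and $s_2$ now gives
\begin{align}
\norm{x-p}^2-\norm{x-\xs}^2&=\norm{z-p}^2-\norm{z-\xs}^2+2\ip{z-x}{p-\xs}\nonumber\\
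&\le-\tfrac19\Delta^2+2\gamma(d^2+2\Delta^2)\nonumber\\
&\le-\tfrac1{20}\norm{p-\xs}^2+2\gamma d^2 .
\label{eq:stage3}
\end{align}

\paragraph{The fourth step.} Condition on $G_1$ and $G_2$, and let $r=x-p$. Applying (G2) to $\Sigma^{1/2}B(0,1)$ gives $\norm{\Phi_3}\le2+\sqrt{\tr\Sigma/m}\le3$, except with probability $e^{-m/2}$. By (G3), $\norm{\Phi_3r}\ge\frac12\norm r_\Sigma$, except with probability $(\sqrt e/2)^m$. On these events,
\begin{align*}
\norm{x-\xh}^2&\le\norm r^2-\tfrac29\ip{\Phi_3r}{\Phi_3r+\eta_3}+\tfrac19\norm{\Phi_3r+\eta_3}^2\\
&=\norm r^2-\tfrac19\norm{\Phi_3r}^2+\tfrac19\norm{\eta_3}^2\\
&\le\norm{x-p}^2-\tfrac1{36}\norm{x-p}_\Sigma^2+\tfrac19\norm\eta^2 .
\end{align*}
Because $\Sigma\preceq I$, we have $\norm{x-\xs}_\Sigma^2\le2\norm{x-p}_\Sigma^2+2\norm{p-\xs}^2$. Combining these bounds with (\ref{eq:stage3}) yields
$$
\norm{x-\xh}^2\le\norm{x-\xs}^2-\tfrac1{72}\norm{x-\xs}_\Sigma^2+2\gamma d^2+\tfrac19\norm\eta^2 .
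$$
Finally,
$$
2\gamma d^2\le4\gamma\big(\norm{x-\xs}_\Sigma^2+\eps\norm{x-\xs}^2+\norm\eta^2\big),
$$
and $4\gamma<1/72$, so the stated bound follows. The total failure probability is at most $e^{-q}/2+4e^{-cm}$, which is at most $e^{-q}$ because $m\ge C_0q$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We may assume that $1\le M\le N$ and that $\Phi$ has orthonormal rows. Indeed, two points of a model cannot both be recovered with probability above $1/2$ from no measurements, and we may give the decoder the coordinates of $x$ in any subspace containing the row space of $\Phi$. Whenever we condition on $\Phi$, we also condition on the original matrix and on the decoder's random choices.

\paragraph{Choosing the perturbation.} Let $\Gamma$ maximize
$$
\E\log\det(\Phi\Gamma\Phi^T)-\eps\tr\Gamma
$$
over the compact convex set $\{N^{-1}I\preceq\Gamma\preceq I\}$. On this set the integrand and its derivatives are bounded uniformly in $\Phi$. Define
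$$
H=(\Phi\Gamma\Phi^T)^{-1/2}\Phi,\qquad J=\E H^TH .
$$
The gradient of the objective at $\Gamma$ is $J-\eps I$. Therefore $\Gamma$ also maximizes the linear function $\Gamma'\mapsto\tr((J-\eps I)\Gamma')$ over the same set.

Let $f_i$ be an orthonormal eigenbasis of $J$, with eigenvalues $\sigma_i\ge0$. Maximality forces $\ip{f_i}{\Gamma f_i}=1/N$ when $\sigma_i<\eps$. When $\sigma_i>\eps$ it forces $\ip{f_i}{\Gamma f_i}=1$, and hence $\Gamma f_i=f_i$.

Since $H\Gamma H^T=I$, the matrix $\Gamma^{1/2}J\Gamma^{1/2}$ is an average of orthogonal projectors of rank $M$. It follows that $\tr(J\Gamma)=M$ and that $\sigma_i\le1$ whenever $\sigma_i>\eps$. Let $\Sigma$ be the positive part of $J-\eps I$, and let $W=\Sigma+\eps I$. Then
$$
M-\eps\tr\Gamma=\tr\big((J-\eps I)\Gamma\big)=\tr\Sigma-\frac1N\sum_{\sigma_i<\eps}(\eps-\sigma_i)\ge\tr\Sigma-1 .
$$
We have shown that
\begin{equation}
J\preceq W\preceq I,\qquad \tr\Sigma+\eps\tr\Gamma\le2M .
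\label{eq:budget}
\end{equation}
No model has entered this construction.

Let $\omega\sim\mathcal N(0,\Gamma)$ be independent of $\Phi$, and put $Z=\Gamma H^T$. Then $HZ=I$ and $\norm Z\le1$. Write
$$
\omega=Zg+\omega',\qquad g=H\omega .
$$
We have $H\omega'=0$, so $\omega'$ is invisible to the measurements. Given $\Phi$, the vectors $g$ and $\omega'$ are jointly Gaussian and uncorrelated, hence independent. The vector $g$ is standard Gaussian in $\real^M$, and $\omega'$ is centered with covariance $\Gamma-ZZ^T\preceq\Gamma$. By Markov's inequality and (\ref{eq:budget}), each of the bounds
\begin{equation}
\norm g^2\le100M,\qquad \eps\norm{\omega'}^2\le200M
\label{eq:typical}
\end{equation}
holds with probability at least $0.99$.

Now suppose that $\Phi$ is $(\eps,q)$-instance optimal for $\mf$. By linearity, the same is true for every translate and dilate of $\mf$. The guarantee also applies to any random signal that is independent of $\Phi$.

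\paragraph{Enclosing the secants.} Fix $v\in U(\mf)$ and a vector $u$ with $\norm u_W\le\sqrt q/500$. We will show that
\begin{equation}
\ip uv\le C\sqrt{M+q}.
\label{eq:uv}
\end{equation}
Put $h=\ip uv-\sqrt q-10$. We may assume that $h>0$ and, after translating and dilating the model, that $\pm hv\in\mf$.

Let $\mu=Hu$ and $r=u-Z\mu+\omega'$, so that $Hr=0$. Consider the two random signals
$$
\pm(u+\omega)=\pm Z(\mu+g)\pm r .
$$
The decoder fails on each with probability at most $e^{-q}$. Given $\Phi$, the vector $r$ is independent of $g$. The density of $\pm(\mu+g)$ with respect to the standard Gaussian measure is at least $\exp(-\norm\mu^2/2-|\ip t\mu|)$ at each point $t$. Changing measure and adding the two failure probabilities gives
\begin{equation}
2e^{-q}\ge\E\Big[e^{-\norm\mu^2/2-|\ip g\mu|}\;\mathbf 1\{\text{the decoder fails on } Zg+r \text{ or on } Zg-r\}\Big].
\label{eq:change}
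\end{equation}

We have $\E\norm\mu^2=\ip u{Ju}\le q/500^2$. By the inequalities of Markov and Chebyshev, each of the bounds
\begin{equation}
\norm\mu\le\sqrt q/50,\qquad |\ip g\mu|\le10\norm\mu,\qquad |\ip{\omega'}v|\le10
\label{eq:typical2}
\end{equation}
holds with probability at least $0.99$. So (\ref{eq:typical}) and (\ref{eq:typical2}) hold together with probability at least $0.95$, and on this event the exponential weight in (\ref{eq:change}) is at least $e^{-0.21q}$. For $q\ge1$ we have $0.95e^{-0.21q}>2e^{-q}$. Hence there is an outcome satisfying (\ref{eq:typical}) and (\ref{eq:typical2}) for which the decoder succeeds on both $Zg+r$ and $Zg-r$.

These two signals have the same measurements, so they receive the same estimate $\xh$. Compare them with the model points $hv$ and $-hv$, respectively. By the parallelogram law,
$$
2\norm r^2\le\norm{Zg+r-\xh}^2+\norm{Zg-r-\xh}^2\le2(1+\eps)\big(\norm{Zg}^2+\norm{r-hv}^2\big).
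$$
Dividing by $2(1+\eps)$ and using $1/(1+\eps)\ge1-\eps$, we obtain
$$
2h\ip rv-h^2\le\norm{Zg}^2+\eps\norm r^2 .
$$
By (\ref{eq:typical2}), $\ip rv\ge\ip uv-\norm\mu-10\ge h$. Also $\eps\norm u^2\le\norm u_W^2$. Therefore
$$
h^2\le\norm g^2+3\eps\big(\norm u^2+\norm\mu^2+\norm{\omega'}^2\big)\le700M+q ,
$$
which proves (\ref{eq:uv}).

By homogeneity, $q\ip uv^2\le C(M+q)\norm u_W^2$ for every $u$, and this is (\ref{eq:lower}). With $t=C(M+q)/q$, the pair $(t\Sigma,\sqrt{t\eps})$ encloses $\mf$. Thus
$$
\Lambda(\mf,\eps,q)\le q+\sqrt{2qtM}+qt\le C(M+q).
$$

\paragraph{Bounding the doubling dimension.} This part adapts the Fano argument of~\cite{PW}. Choose $s\in\mf$ and a radius $\ell$ such that covering $\mf\cap B(s,\ell)$ requires $2^D$ balls of radius $\ell/2$. A maximal subset $\mathcal P$ of $\mf\cap B(s,\ell)$ with pairwise distances greater than $\ell/2$ has at least $2^D$ points. Dilate the model so that $\ell=120\sqrt M$.

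Let $a$ be uniform on $\mathcal P$ and independent of everything else. Given $\Phi$, each of the signals $a+Zg\pm\omega'$ is distributed as $a+\omega$. With probability at least $1-2e^{-1}-0.02>1/5$, the decoder succeeds on both and (\ref{eq:typical}) holds. The two signals share an estimate $\xh$, and the parallelogram law gives
$$
\norm{a+Zg-\xh}^2+\norm{\omega'}^2\le(1+\eps)\big(\norm{Zg}^2+\norm{\omega'}^2\big).
$$
Hence $\norm{a+Zg-\xh}^2\le400M$, and so $\norm{a-\xh}\le30\sqrt M=\ell/4$.

Thus $a$ can be identified from $\Phi$ and $Ha+g$ with probability at least $1/5$. Given $\Phi$, the mutual information between $a$ and $Ha+g$ is at most $\frac12\E_a\norm{H(a-s)}^2$. Fano's inequality and $J\preceq W$ now give
\begin{equation}
D\le5+C\,\E_a\norm{a-s}_W^2,\qquad\text{where }\norm{a-s}\le120\sqrt M .
\label{eq:fano}
\end{equation}
Since $W\preceq I$, it follows that $D\le CM$. \qed

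\section{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}

The pairs $(A,\delta)=(0,1)$ and $(I,0)$ enclose every model. Applying Theorem~\ref{thm:upper} with failure probability $e^{-D}$, they give $\lambda=D+D/\eps$ (for $\eps>0$) and $\lambda=D+\sqrt{DN}$, respectively. Since $\eps\le1$ and $D\le CN$, this proves the upper bound.

For the lower bound, the matrix $W$ of Appendix~\ref{app:lower} is the same for all of the models $Q\mf$. Draw $Q$ from the Haar measure on $\mathcal G$. The symmetric matrix $\E\,Q^TWQ$ commutes with $\mathcal G$, so its eigenspaces are invariant. It therefore equals $\bar wI$, where $\bar w=\tr W/N\le\eps+2M/N$.

Apply (\ref{eq:fano}) to the packing $Q\mathcal P$ of $Q\mf$ and average over $Q$. This gives $D\le5+CM\bar w$. Next fix $v\in U(\mf)$. Inequality (\ref{eq:lower}) with $q=1$ gives $1\le CM\norm{Qv}_W^2$, and averaging gives $1\le CM\bar w$. Together these show that
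$$
D\le CM(\eps+2M/N),
$$
which implies $M\ge c\min\{D/\eps,\sqrt{DN}\}$. \qed

\section{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooth}

In this appendix all constants may depend on $K$. We write $b=b_K(R)$. The hypotheses give $R\ge1$, and in every dimension $b\ge R^{K/2-1}$.

\paragraph{Geometric preliminaries.} Dilation changes neither $D$ nor $w$, so we take $\tau=1$. Let $T_s$ be the tangent space at $s$, let $\Pi_s$ be the orthogonal projector onto it, and let $d_\mf$ be geodesic distance. We use the following facts from~\cite[Propositions 6.1 and 6.3, Lemma 5.3]{NSW}; see also~\cite{BLW}.
\begin{itemize}
\item[(M1)] The second fundamental form has norm at most $1$.
\item[(M2)] If $\norm{s-s'}\le1/2$, then $d_\mf(s,s')\le2\norm{s-s'}$.
\item[(M3)] For $s\in\mf$ and $r\le1/4$, the volume of $\mf\cap B(s,r)$ is at least $cr^K$.
\end{itemize}
By (M1), $\norm{\Pi_s-\Pi_{s'}}\le2d_\mf(s,s')$. By (M1) and the Gauss equation, all sectional curvatures lie in $[-2,1]$. Rauch's comparison theorem then shows that each exponential map $\exp_s$ is $C$-Lipschitz from the unit ball of $T_s$ to $(\mf,d_\mf)$.

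Let $\mathcal A$ be a maximal subset of $\mf$ with pairwise distances greater than $1/8$. By (M3), $|\mathcal A|\le Cn$. If $r>1/4$, the balls of radius $r/2$ centered in $\mathcal A$ cover $\mf$. If $r\le1/4$, then by (M2) the set $\mf\cap B(s,r)$ lies in the image under $\exp_s$ of a $K$-dimensional ball of radius $2r$. It is therefore covered by $C$ balls of radius $r/2$ centered in $\mf$. Hence $D\le C\log n$.

\paragraph{Upper bound.} For each $a\in\mathcal A$, identify $T_a$ with $\real^K$ using an orthonormal basis $t_{a,1},\dots,t_{a,K}$. Let $\psi(\theta)$ be the projection of $(\sin\theta_1,\dots,\sin\theta_K)$ onto $B(0,1/4)\subset\real^K$. The map $\psi$ is $2\pi$-periodic, $1$-Lipschitz, and onto that ball. Define
$$
F_{a,j}(\theta)=\Pi_{\exp_a\psi(\theta)}\,t_{a,j}\in\real^N .
$$
These functions are periodic, bounded by $1$, and $C$-Lipschitz.

Every $s\in\mf$ is within geodesic distance $1/4$ of some $a\in\mathcal A$. Then $s=\exp_a\psi(\theta)$ for some $\theta$, and $\norm{\Pi_st}\ge\norm t/2$ for all $t\in T_a$. It follows that every unit tangent vector of $\mf$ has the form
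\begin{equation}
\sum_{j=1}^K\alpha_jF_{a,j}(\theta),\qquad\text{with } \sum_j\alpha_j^2\le4 .
\label{eq:tangent}
\end{equation}

Fix one function $F=F_{a,j}$. By Parseval's identity, its Fourier coefficients satisfy $\sum_{k\in\mathbb Z^K}(1+|k|^2)\norm{\widehat F(k)}^2\le C$. By the Cauchy--Schwarz inequality,
$$
\sum_{|k|\le R}\norm{\widehat F(k)}\le C\Big(\sum_{|k|\le R}\frac1{1+|k|^2}\Big)^{1/2}\le Cb .
$$
Let $\phi$ be a real, even Schwartz function on $\real^K$ with integral $1$, whose Fourier transform is bounded by $1$ and supported in the unit ball. Convolving $F$ with $R^K\phi(R\,\cdot)$ removes all frequencies above $R$. Because $F$ is Lipschitz, it changes $F$ by at most $C/R$ at each point.

Let $c_1,c_2,\dots$ list the nonzero real and imaginary parts of the coefficients $\widehat F(k)$ with $|k|\le R$, and let $S=\sum_l\norm{c_l}\le Cb$. For all $u\in\real^N$ and all $\theta$,
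$$
|\ip u{F(\theta)}|\le\sum_l|\ip u{c_l}|+\frac CR\norm u\le\norm u_{A_{a,j}}+\frac CR\norm u,\qquad\text{where } A_{a,j}=S\sum_l\frac{c_lc_l^T}{\norm{c_l}} .
$$
Note that $\tr A_{a,j}=S^2\le Cb^2$.

Let $A$ be the sum of all the matrices $A_{a,j}$ and the orthogonal projector onto the span of $\mathcal A$. Then $\tr A\le Cnb^2$. Put $\norm u_\ast^2=\norm u_A^2+\norm u^2/R^2$. By (\ref{eq:tangent}), $|\ip ut|\le C\norm u_\ast$ for every unit tangent vector $t$. Integrating along a shortest geodesic and using (M2) gives
\begin{equation}
|\ip u{s-s'}|\le C\norm u_\ast\norm{s-s'}
\label{eq:chord}
\end{equation}
whenever $\norm{s-s'}\le1/2$.

For a longer chord, choose $a,a'\in\mathcal A$ within $1/8$ of $s,s'$, and write $s-s'=(s-a)+(a-a')+(a'-s')$. Each term has norm at most $2\norm{s-s'}$. The outer terms are short chords, and the middle term lies in the span of $\mathcal A$. So (\ref{eq:chord}) holds for all $s,s'\in\mf$, which means that $(CA,C/R)$ encloses $\mf$.

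If $R$ equals the first entry in its definition, then
$$
\frac{q}{\eps R^2}=\sqrt{qn}\,R^{K/2-1}\le\sqrt{qn}\,b ,
$$
and this pair gives $\Lambda\le q+C\sqrt{qn}\,b$. Otherwise $N=nR^K$. In that case the pair $(CA+CR^{-2}I,0)$ encloses $\mf$ and has trace at most $Cnb^2+CnR^{K-2}\le Cnb^2$, which gives the same bound.

\paragraph{Lower bound.} We use the shifts of one trigonometric polynomial in $K$ variables. Let $L=\lfloor c_0n^{1/K}\rfloor$, where $c_0\le1/8$ is a small constant chosen below. Take $n_K\ge4K$ large enough that $L\ge1$. Put $L'=\lfloor2LR\rfloor\ge2L$ and
$$
\Omega=\{k\in\mathbb Z^K:\ L<k_1\le L',\ \ 1\le k_j\le k_1\text{ for } j\ge2\},\qquad
\beta^2=\sum_{k\in\Omega}k_1^{-2}=\sum_{L<l\le L'}l^{K-3}.
$$
Estimating the last sum separately for $K=1$, $K=2$, and $K\ge3$ gives $\beta^2\ge cL^{K-2}b^2$. Also $|\Omega|\le(L')^K\le nR^K/4\le N/4$.

For $\theta$ in the torus $(\real/2\pi\mathbb Z)^K$, define
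$$
x_\theta=\Big(\big(Le^{i\theta_j}\big)_{j\le K},\ \big(a_ke^{i\ip k\theta}\big)_{k\in\Omega}\Big),\qquad a_k=\frac{L^2}{\beta k_1^3}.
$$
This vector has $2K+2|\Omega|\le N$ real coordinates, and we pad it with zeros. The definition of $\beta$ gives
$$
\sum_{k\in\Omega}k_1^4a_k^2=L^4,\qquad \sum_{k\in\Omega}k_1^2a_k^2\le L^2,\qquad \sum_{k\in\Omega}k_1a_k=L^2\beta .
$$
Since $|k|^2\le Kk_1^2$ on $\Omega$, the first and second derivatives of $\theta\mapsto x_\theta$ have norms at most $CL$ and $CL^2$. The first block shows that the map is an embedding, with $\norm{x_\theta-x_{\theta'}}\ge(2/\pi)L\,d(\theta,\theta')$, where $d$ is distance on the torus.

By Taylor's theorem, the distance from $x_{\theta'}-x_\theta$ to the tangent space at $x_\theta$ is at most
$$
CL^2d(\theta,\theta')^2\le C\norm{x_{\theta'}-x_\theta}^2 .
$$
Federer's criterion~\cite[Theorem 4.18]{Federer} states that the reach is at least $t$ if this distance is always at most $\norm{x_{\theta'}-x_\theta}^2/(2t)$. So the image $\mf$ has $\tau\ge c$. Its volume is at most $CL^K$. These two constants do not depend on $c_0$, so we can choose $c_0$ to ensure that $V/\tau^K\le n$.

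Now apply (\ref{eq:test}) with $\theta$ uniform on the torus and
$$
v=\frac{\partial_1x_\theta}{\norm{\partial_1x_\theta}},\qquad u=\Big(0,\ \big(ie^{i\ip k\theta}\big)_{k\in\Omega}\Big).
$$
The frequencies in $\Omega$ are distinct and have $k_1>0$, so $\E uu^T\preceq I$. Moreover $\norm u^2=|\Omega|\le nR^K$, $\norm{\partial_1x_\theta}^2\le2L^2$, and $\ip u{\partial_1x_\theta}=L^2\beta$. Hence, for every $\delta\ge0$,
$$
w(\delta)^2+\delta^2nR^K\ge L^2\beta^2/2\ge cnb^2 .
$$
So either $\sqrt q\,w(\delta)\ge c\sqrt{qn}\,b$, or $\delta^2\ge cb^2/R^K$. The second case is relevant only when $\eps>0$. There the definition of $R$ gives $q/\eps\ge\sqrt{qn}\,R^{(K+2)/2}$, and therefore
$$
\frac{q\delta^2}\eps\ge c\sqrt{qn}\,\frac{b^2}{R^{K/2-1}}\ge c\sqrt{qn}\,b .
$$
This proves (\ref{eq:smooth}). The last assertion of the theorem follows from Corollary~\ref{cor:main}, because $D\le Cq$ when $q\ge\log n$. \qed

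\end{document}
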